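# On the Hardness of the Weakest Positivity Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A positivity condition specifies which zeros an observational distribution may have if a causal effect is to remain identifiable. Hwang et al. (2024) derive sufficient conditions in the form of first-order sentences. We determine how hard it is to make such a condition necessary as well, on their four-variable Napkin graph. Our setting has a binary outcome and two covariates whose finite domains are part of the input. With seven treatment levels, deciding whether a listed support guarantees identification is coNP-complete. With logarithmically many levels, it is complete for ∀ℝ, the universal theory of the reals, and no fixed semi-Markovian graph is harder. Both lower bounds hold with a gap: either the effect is identified at every distribution with the given support, or, on an open set of such distributions, it can be both nearly 0 and nearly 1. We also prove two unconditional statements. No first-order sentence expresses the weakest positivity condition for the Napkin, and, when the treatment domain may grow, every counterexample to identifiability can require doubly exponentially small probabilities.

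## 1. Introduction

Observational data rarely contain every combination of values. Eligibility rules, protocols and logical relations all produce cells of probability zero. The classical theory of identification excludes such cells, and obtains in return a complete graphical test that runs in polynomial time (Shpitser & Pearl, 2006; Huang & Valtorta, 2006).

Hwang et al. (2024) showed that many zeros can be tolerated. Their algorithm IDENTIFY+ returns a formula together with a first-order sentence about zeros under which the formula is correct. Their main example involving a fraction is the *Napkin* (Pearl & Mackenzie, 2018),

$$W\to R\to X\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y .$$

Let $\mathrm{adj}(r;W)$ mean that $P(w,r)>0$ whenever $P(w)>0$. They prove that

$$P_x(y)=\frac{\sum_w P(y,x\mid r,w)P(w)}{\sum_w P(x\mid r,w)P(w)}\quad\text{for any } r \text{ with }\ \mathrm{adj}(r;W)\wedge P(x,r)>0. \tag{1}$$

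They also propose *positivity-aware* algorithms, which would adapt the derivation to the zeros at hand. The most that such an algorithm could do is to accept every pattern of zeros that guarantees identification. This paper determines the cost of doing so.

Little is known about that limit. Kivva et al. (2022) showed that completeness proofs depend on positivity. Chen & Darwiche (2024a;b) made positivity constraints an input to identification, and Chen & Mooij (2026) describe the search for necessary positivity conditions as open. Guo et al. (2025) study estimation in the Napkin with positivity assumed.

The closest hardness results concern other inputs or other questions. Non-identifiability under context-specific independence is NP-hard when the graph is part of the input (Tikka et al., 2019). A numerically specified identification problem for linear models is ∀ℝ-hard, again over growing graphs (Dörfler et al., 2024). Satisfiability is ∃ℝ-hard for languages that can write polynomial constraints on probabilities (Mossé et al., 2021; Bläser et al., 2025). For bare supports, Abramsky et al. (2013) prove that detecting a local hidden-variable model is NP-complete. In our problem the graph has four nodes, the effect is identifiable under strict positivity, and the input contains no probabilities.

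### 1.1. Motivating examples

**Exactness for the back-door and front-door graphs** The other two running examples of Hwang et al. leave little to improve. Suppose that $Y$ has at least two values. In the back-door graph, if $P(z)>0=P(x,z)$, then the mechanism of $Y$ at $(x,z)$ is unconstrained and affects $P_x(y)$. Hence $\mathrm{adj}(x;Z)$ is necessary.

In the front-door graph with $P(x)>0$, their condition fails exactly when some $z,x'$ satisfy $P(z\mid x)P(x')>0=P(x',z)$. Let the confounder equal $X$. The mechanism of $Y$ at $(x',z)$ is again unconstrained and affects $P_x(y)$.

**A gap for the Napkin** Let $W\in\{0,1\}$, and let $R$ take the values $w$ and $2$ when $W=w$. Let $X=0$ if $R=2$, and $X=1$ otherwise. No $r$ satisfies (1) for $x=1$. However, $R$ is independent of the exogenous parents of $Y$ given $W$, so

$$P_{X=1}(y)=\sum_w P(y\mid W=w,R=w)P(w).$$

One might hope to complete (1) by adding finitely many such cases. We will see that this is impossible.

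### 1.2. Contributions

We consider the Napkin with a binary outcome, where the finite domains of $W$ and $R$ are part of the input.

(i) The weakest positivity condition is coNP-complete for every fixed number of treatment levels from seven upward. It is ∀ℝ-complete when that number may be logarithmic in the size of the support (Thm. 6.3).

(ii) The hardness does not come from numerical coincidences. Whenever identification fails in our instances, it fails on an open set of distributions, and by almost the largest possible amount (Thm. 6.1).

(iii) For every fixed semi-Markovian graph the problem lies in ∀ℝ. It lies in coNP if no two bidirected edges meet (Thm. 6.2).

(iv) Without any complexity assumption, no first-order condition is exact for the Napkin. With a growing treatment domain, counterexamples can require doubly exponentially small probabilities (Props. 7.1 and 7.2).

### 1.3. Organization

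Sec. 3 explains the construction informally and may be skipped. Sec. 4 translates supports into statements about hidden bits, and Sec. 5 uses these bits to encode inequalities. Sec. 6 proves the complexity bounds, and Sec. 7 discusses their consequences. Proofs appear in Appendix A.

## 2. Preliminaries

**Causal framework** We use semi-Markovian structural causal models (Pearl, 2009). A model of a graph $\mathcal G$ has one exogenous variable for each bidirected edge and one for each node, all mutually independent. Each observed variable is given by $V=f_V(\mathbf{Pa}_V,\mathbf U_V)$, where $\mathbf U_V$ collects the exogenous variables at $V$. Observed variables have finite domains $\mathfrak X_V$. Exogenous domains are unrestricted.

**The weakest positivity condition** The effect $P_x(y)$ is *identified at* $P$ if all models of $\mathcal G$ that induce $P$ agree on it.

**Definition 2.1** (Identifying support)**.** A set $S$ of joint values is *realizable* if it is the support of the observational distribution of some model. It is *identifying* if $P_x(y)$ is identified at every distribution with support $S$. The problem $\mathrm{POS}(\mathcal G)$ takes the domains, $x$, $y$ and $S$, all listed explicitly, and asks whether $S$ is identifying. ■

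The conditions of Hwang et al. are built from atoms $P(\cdot)>0$ and $P(\cdot)=0$, so they depend only on the support. Such a condition is sufficient exactly when every support satisfying it is identifying. Thus "the support is identifying" is the weakest positivity condition.

**Complexity** The class ∃ℝ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals. The class ∀ℝ consists of their complements and contains coNP. Besides the NP-completeness of 3SAT, we use the following facts.

- **(F1)** Deciding whether finitely many integer polynomials are simultaneously positive at some real point is ∃ℝ-complete (Schaefer & Štefankovič, 2017; Matoušek, 2014).
- **(F2)** Existential sentences with a fixed number of real variables and densely written polynomials are decidable in polynomial time (Renegar, 1992).
- **(F3)** Parity has no polynomial-size, constant-depth circuits of AND, OR and NOT gates with unbounded fan-in (Furst et al., 1984).
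- **(F4)** $P(\mathbf v)$ is the product of the c-factors $Q[\mathbf C](\mathbf v)$ over the c-components $\mathbf C$. If $P(\mathbf v)>0$, each of these factors is determined by $P$ (Hwang et al., 2024, Lem. 5.1 and Thm. 5.1).

## 3. Informal Examination of Arithmetic by Zeros

Positively reweighting the exogenous variables of a model leaves its support unchanged. We therefore cannot expect zeros to impose a prescribed system of numerical constraints on one model. Non-identifiability, however, concerns *two* models with the same distribution, and we place the arithmetic in their agreement. Three devices are involved.

First, the potential values of $X$ and those of $Y$ form two independent families of hidden variables. The variable $R$ selects one of them to be read. Zeros of $P(W,R)$ then control which hidden variables can be seen at each value of $W$.

Second, two independent variables that are always equal must be constant. Arguments from perfect correlation of this kind are familiar from Fritz (2012). We force such an equality on a subpopulation that the data cannot isolate. Every model then has a hidden *mode*, 0 or 1, and the effect is determined by the mode and the distribution.

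Third, we let the data reveal products $s\,b_1,s\,b_2,\dots$ with an unknown selection rate $s$. Two models can agree on these only if their vectors $(b_1,b_2,\dots)$ are proportional. The two modes bound these vectors from opposite sides, and the factor of proportionality supplies a multiplication.

## 4. Positivity and Hidden Bits

**Definition 4.1** (Scheme)**.** A *scheme* consists of finitely many *left bits*, finitely many *right bits* including a distinguished bit $H$, and finitely many *contexts*. A context $w$ asserts values $w(\beta)\in\{0,1\}$ for a nonempty set of bits $\beta$. A *realization* is a joint law of all the bits and a random context $W$ such that:

- the left bits are independent of the right bits;
- the assertions of $W$ are almost surely true;
- every context has positive probability. ■

We turn a scheme into a Napkin instance as follows. The values of $W$ are the contexts, and the values of $R$ are the names of the bits. The values of $X$ are $0$, $1$ and the names of the right bits. The outcome is binary. For each context $w$ and each bit $\beta$ that it asserts, the support $S$ has one row:

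$$(W,R,X,Y)=\begin{cases}(w,\ \beta,\ w(\beta),\ 0)&\text{if $\beta$ is a left bit},\\ (w,\ \beta,\ \beta,\ w(\beta))&\text{if $\beta$ is a right bit}.\end{cases}$$

In the query $P_x(y)$, the value $x$ is the name of $H$, and $y=1$.

**Lemma 4.1.** *(i) Every Napkin model with support $S$ yields a realization with the same law of $W$ and with $\Pr(H=1)=P_x(y)$.*

*(ii) Given a realization, every distribution with support $S$ and the same law of $W$ is induced by a Napkin model with $P_x(y)=\Pr(H=1)$.* ■

## 5. Block Systems and Positivity

We write $z(I)=\sum_{i\in I}z_i$.

**Definition 5.1** (Block system)**.** A *block system* has positive unknowns $z_1,\dots,z_n$ and $\lambda_1,\dots,\lambda_m$. Its constraints are divided into $m$ nonempty blocks. A constraint $c$ in block $t$ has nonempty sets $I_c^0,I_c^1\subseteq\{1,\dots,n\}$ and one of the forms

$$\lambda_t\,z(I_c^0)\le z(I_c^1)\qquad\text{or}\qquad\lambda_t\,z(I_c^0)\ge z(I_c^1).$$

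We put $\sigma(c)=0$ for the first form and $\sigma(c)=1$ for the second. Within a block, the sets $I_c^0$ must be pairwise disjoint, and so must the sets $I_c^1$. A solution is *strict* if it satisfies every constraint strictly. ■

### 5.1. The Scheme of a Block System

The left bits are $E$, $F$, $H'$, $L_0,\dots,L_n$, and one bit $B_c$ for each constraint. The assertion $L=i$ means that $L_i=1$ and every other $L_j$ is $0$. The spare label $0$ belongs to no set $I_c^\sigma$.

For $\sigma\in\{0,1\}$ and $0\le i\le n$, let $\Gamma_{\sigma,i}$ assert

- $B_c=1$ for each $c$ with $\sigma(c)=\sigma$ and $i\in I_c^\sigma$;
- $B_c=0$ for each $c$ with $\sigma(c)\ne\sigma$ and $i\notin I_c^\sigma$.

The right bits are $A$, $H$ and the binary code of a *test* $T\in\{\mathrm{cal},\mathrm{rule},1,\dots,m\}$. The treatment therefore has $\lceil\log_2(m+2)\rceil+4$ levels.

Every context belongs to one test and asserts that value of $T$. Contexts of tests other than $\mathrm{rule}$ also assert $H=0$. Table 1 lists the remaining assertions.

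| Test | Context | Kind | Further assertions |
|---|---|---|---|
| cal | | default | $E=0$ |
| cal | $\mathrm{cal}_i$ | exact | $E=1,\ F=0,\ L=i$ |
| $t$ | | default | $E=0$ |
| $t$ | | loose | $A=0$ |
| $t$ | | loose | $B_c=0$ for all $c$ in block $t$ |
| $t$ | $\mathrm{hit}_c$ | exact | $E=A=B_c=1$, and $B_{c'}=0$ for the other $c'$ in block $t$ |
| rule | | default | $F=0,\ E=0$ |
| rule | | loose | $F=0,\ A=0$ |
| rule | $\mathrm{rule}_{\sigma,i}$ | loose | $F=0,\ H=H'=\sigma,\ L=i,\ \Gamma_{\sigma,i}$ |
| rule | $\mathrm{probe}_*$ | exact | $F=1,\ A=1$ |
| rule | $\mathrm{probe}_\sigma$ | exact | $F=1,\ A=0,\ H=\sigma$ |

Table 1: The contexts, for $0\le i\le n$, $\sigma\in\{0,1\}$, $1\le t\le m$ and $c$ in block $t$.

An exact context contradicts every other context, so its probability equals that of its assertions. Loose and default contexts overlap, which will allow us to conceal the mode.

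### 5.2. Identification under the Resulting Support

Let $S$ be the support obtained from this scheme. It can be listed in polynomial time. For a positive law of $W$, let $p(w)$ be the probability of $w$ divided by the total probability of the contexts in its test.

**Lemma 5.1.** *Suppose that two Napkin models induce the same distribution with support $S$ and disagree on $P_x(y)$. Then the block system has a solution with $z_i=p(\mathrm{cal}_i)$ for $1\le i\le n$.* ■

**Lemma 5.2.** *The support $S$ is realizable. Suppose further that the block system has a strict solution, and let $0<\varepsilon<1$. Then there is a nonempty open set of distributions with support $S$, each induced both by a model with $P_x(y)<\varepsilon$ and by a model with $P_x(y)>1-\varepsilon$.* ■

Openness always refers to the simplex of all distributions on $S$. In particular, the set has positive Lebesgue measure in that simplex.

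## 6. Complexity of Positivity

One reduction gives both lower bounds. The number of multiplications in its input controls the number of treatment levels.

**Definition 6.1** (Positive program)**.** A *positive program* is a straight-line program together with a list of strict comparisons $g<h$ between its gates. Each gate is an input, the constant $1$, or the sum or product of two earlier gates. The program is *satisfiable* if some positive real inputs make all the comparisons true. ■

**Lemma 6.1.** *Satisfiability of positive programs is ∃ℝ-hard. It is NP-hard for programs with one product gate.* ■

Neither assertion is new in substance. The first restates (F1). The second is a form of the theorem of Pardalos & Vavasis (1991), which we need with strict inequalities. Our proof of it uses the cube of Klee & Minty (1972), whose vertices all survive in a planar projection (Gärtner et al., 2013).

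**Lemma 6.2.** *From a positive program with $k$ product gates, one can compute in polynomial time a block system with $2k+2$ blocks. The system has a strict solution if the program is satisfiable, and has no solution otherwise.* ■

Combining this with Sec. 5 gives our main result.

**Theorem 6.1.** *From a positive program with $k$ product gates, one can compute in polynomial time a Napkin instance with a binary outcome, $\lceil\log_2(k+2)\rceil+5$ treatment levels and a realizable support $S$, such that the following hold.*

*(i) If the program is unsatisfiable, then $S$ is identifying.*

*(ii) If the program is satisfiable, then for every $0<\varepsilon<1$ there is a nonempty open set of distributions with support $S$, each induced both by a model with $P_x(y)<\varepsilon$ and by a model with $P_x(y)>1-\varepsilon$.* ■

The matching upper bounds are as follows.

**Theorem 6.2.** *(i) For every fixed semi-Markovian graph $\mathcal G$, the problem $\mathrm{POS}(\mathcal G)$ is in ∀ℝ.*

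*(ii) If, moreover, no two bidirected edges of $\mathcal G$ share an endpoint, it is in coNP.*

*(iii) For the Napkin, it is in coNP when the domains of $X$ and $Y$ have bounded size.* ■

**Theorem 6.3.** *Consider the Napkin with a binary outcome, with the domains of $W$ and $R$ part of the input. Deciding whether a support $S$ is identifying is*

*(i) coNP-complete for every fixed number $\kappa\ge7$ of treatment levels;*

*(ii) ∀ℝ-complete if the treatment domain is part of the input, even with $O(\log|S|)$ levels.*

*Both lower bounds persist if $S$ is promised to be realizable, and if identification is required only at almost every distribution with support $S$.* ■

## 7. Discussion

### 7.1. Limits of First-Order Conditions

By a *first-order positivity condition* we mean one sentence, used for all domain sizes, whose quantifiers range over values of the variables. Its atoms state that a marginal or conditional probability is zero or positive. The condition in (1) is an example.

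**Proposition 7.1.** *Every sufficient first-order positivity condition for the Napkin fails on some realizable identifying support with a binary outcome and seven treatment levels.* ■

Hwang et al. (2024, Sec. 7.2) suggest varying the topological order, the fixed values and the latent projection. On a fixed graph, this produces a finite disjunction of first-order conditions with the fixed values quantified. By Prop. 7.1, the result is still not necessary.

Richer calculi also face a limit. Unless NP = coNP, Thm. 6.3 excludes any sound calculus that certifies every identifying support by a derivation of polynomial length that can be checked in polynomial time.

### 7.2. The Size of Counterexamples

Under strict positivity, non-identifiability has a small graphical witness, the hedge (Shpitser & Pearl, 2006). For a prescribed support, one might instead search numerically for two disagreeing models. Such a search can require exponentially many digits.

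**Proposition 7.2.** *For every $n$, there is a non-identifying Napkin support of size polynomial in $n$, with a binary outcome and $O(\log n)$ treatment levels, with the following property. The effect is identified at every distribution with this support whose nonzero cells all have probability at least $2^{-2^n}$.* ■

### 7.3. Scope

Our results are worst-case statements about conditions on the support. They do not determine the complexity of identification at one numerically given distribution. The hard instances use growing domains for $W$ and $R$. For two to six treatment levels and a binary outcome, we prove only membership in coNP. Whether a binary treatment admits a polynomial-time test is left open.

## 8. Conclusion

For the back-door graph, and for the front-door graph with $P(x)>0$, the conditions of Hwang et al. are already necessary. For the Napkin, their condition can be weakened, but no first-order sentence reaches the weakest one. Recognizing the weakest condition is coNP-complete with seven treatment levels and ∀ℝ-complete with logarithmically many. Unless P = NP, an efficient algorithm that decides from the support must therefore remain incomplete, or restrict the supports or domains it accepts as input.

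## Impact Statement

This work is theoretical. It cautions against treating the failure of a sufficient positivity check as evidence that an effect is not identifiable.

## A. Omitted Proofs

### A.1. Proof of Lemma 4.1

(i) Give a left bit $\beta$ the value $\mathbf 1[f_X(\beta,\mathbf U_X)=1]$, and a right bit $\beta$ the value $f_Y(\beta,\mathbf U_Y)$. The sets $\mathbf U_X$ and $\mathbf U_Y$ are disjoint, so the two families are independent. By definition, $P_x(y)=\Pr(H=1)$. Every context occurs in $S$ and so has positive probability.

Suppose that $w$ asserts $\beta$. Exactly one row of $S$ has $W=w$ and $R=\beta$, and observing that row forces the bit $\beta$ to equal $w(\beta)$. Let $D$ be the event that the bit differs from $w(\beta)$. The noise of $R$ is independent of $W$ and the bits jointly, so

$$0=\Pr(W=w,R=\beta,D)=P(R=\beta\mid w)\,\Pr(W=w,D).$$

The first factor is positive, so the second is zero.

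(ii) Put the left bits on the edge $W\leftrightarrow X$ and the right bits on $W\leftrightarrow Y$. Use private noise to draw $W$ from its conditional law given the bits, and to draw $R$ from the prescribed $P(R\mid W)$.

If $R$ names a left bit, let $X$ be the value of that bit, and otherwise let $X=R$. If $X$ names a right bit, let $Y$ be the value of that bit, and otherwise let $Y=0$. The pair $(W,R)$ has the prescribed law, and it determines $(X,Y)$ as in $S$. The effect is $\Pr(H=1)$. □

The lemma remains true if we add treatment levels that do not occur in $S$.

### A.2. Proof of Lemma 5.1

For a positive law of $W$, let $\rho$ be the total probability of the test $\mathrm{rule}$, and define

$$z_i=p(\mathrm{cal}_i),\qquad \pi=\sum_{j\in\{*,0,1\}}p(\mathrm{probe}_j),\qquad u_j=p(\mathrm{probe}_j)/\pi .$$

All these numbers are positive. Fix any realization. Each context asserts its test, so $p$ is the law of $W$ given $T$. Also, $H=0$ almost surely on $\{T\ne\mathrm{rule}\}$.

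*Calibration.* On $\{T=\mathrm{cal},E=1\}$, the context must be some $\mathrm{cal}_i$. The left bits are independent of $T$. Hence, almost surely on $\{E=1\}$, we have $F=0$ and $L=i$ for some $i$. Moreover,

$$z_i=\Pr(E=1,L=i).$$

The probe contexts are exact, so independence similarly gives

$$u_*=\Pr(A=1\mid T=\mathrm{rule}),\qquad u_1=\Pr(A=0,H=1\mid T=\mathrm{rule}).$$

*The mode.* Condition on the intersection of the left event $\{E=1\}$ and the right event $\{T=\mathrm{rule},A=1\}$. Both have positive probability, and the two sides remain independent after conditioning. The only possible contexts are the $\mathrm{rule}_{\sigma,i}$, so $H=H'$. Being independent, $H$ and $H'$ both equal a constant $\sigma$, which we call the *mode*. Therefore

$$\Pr(H=1)=\rho\,(u_1+\sigma u_*). \tag{2}$$

By independence again, $\Gamma_{\sigma,i}$ holds almost surely on $\{E=1,L=i\}$. Thus $b_c=\Pr(E=1,B_c=1)$ satisfies

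$$b_c\ge z(I_c^\sigma)\ \text{ if }\sigma(c)=\sigma,\qquad\quad b_c\le z(I_c^\sigma)\ \text{ if }\sigma(c)\ne\sigma. \tag{3}$$

*The blocks.* Let $c$ belong to block $t$, and put $s_t=\Pr(A=1\mid T=t)$. The context $\mathrm{hit}_c$ implies the event $\{T=t,\ A=E=B_c=1\}$, and no other context is compatible with this event. Hence

$$p(\mathrm{hit}_c)=s_t\,b_c>0. \tag{4}$$

*Two models.* By Lem. 4.1(i), the given models yield realizations with the same law of $W$. Their effects differ, so by (2) their modes differ. Use the mode as a superscript, and put $\lambda_t=s_t^0/s_t^1>0$. Equation (4) gives $b_c^1=\lambda_tb_c^0$.

If $\sigma(c)=0$, then (3) yields

$$\lambda_t\,z(I_c^0)\le\lambda_tb_c^0=b_c^1\le z(I_c^1).$$

If $\sigma(c)=1$, both inequalities are reversed. So $(z,\lambda)$ is a solution. □

### A.3. Proof of Lemma 5.2

We keep the notation $\rho,z_i,\pi,u_j$ of A.2. Fix $0<\varepsilon<1$. Let $d$ be the number of left bits, let $K$ be the number of contexts, and put $\eta=2^{-d}\varepsilon/(64K)$.

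For $\sigma\in\{0,1\}$, let $O_\sigma$ be the set of positive laws of $W$ with the following properties.

- **(a)** $\rho u_*>1-\varepsilon$, $\ u_0,u_1>\varepsilon/8$, and $\pi<1/2$.
- **(b)** $z_0+\dots+z_n<\eta$, and $\eta<p(w)<2\eta$ for every loose context $w$.
- **(c)** For each block $t$, there is $s_t\in(0,1/2)$ such that the numbers $b_c=p(\mathrm{hit}_c)/s_t$ of that block satisfy (3) strictly and have sum less than $z_0$.

For fixed $(s_t)$, these are strict inequalities between continuous functions of the law. So $O_\sigma$ is a union of open sets and is open.

**Step 1: every law in $O_\sigma$ has a realization of mode $\sigma$.**

*Right bits.* Draw $T$ with the prescribed test probabilities. If $T=\mathrm{cal}$, set $A=H=0$. If $T=t$, set $H=0$ and let $A=1$ with probability $s_t$. If $T=\mathrm{rule}$, let $(A,H)$ be $(1,\sigma)$, $(0,0)$ or $(0,1)$, with probabilities $u_*$, $u_0$ and $u_1$.

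*Left bits.* Independently, draw one of three kinds of unit.

- With probability $z_i$, the unit is *live* with label $i$. It has $E=1$, $F=0$, $H'=\sigma$ and $L=i$.
- With probability $\pi$, it is a *probe*. It has $F=1$, and all its other left bits are $0$.
- Otherwise it is *idle*. It has $E=F=0$, and its other left bits are independent and uniform. This case has probability greater than $1/4$.

For a live unit with label $i$, we set at most one bit $B_c$ of each block to $1$, as follows.

- Suppose $i\in I_c^\sigma$ for some $c$ in the block. By disjointness, $c$ is unique. Set $B_c=1$ surely if $\sigma(c)=\sigma$, and with probability $b_c/z(I_c^\sigma)$ otherwise.
- Suppose $i=0$. For each $c$ in the block with $\sigma(c)=\sigma$, set $B_c=1$ with probability $(b_c-z(I_c^\sigma))/z_0$, on mutually exclusive events.

All other $B_c$ are $0$. Property (c) makes these choices possible. Every live unit with label $i$ satisfies $\Gamma_{\sigma,i}$, and $\Pr(E=1,B_c=1)=b_c$.

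*The context.* If the assertions of an exact context hold, let $W$ be that context. Given their tests, the exact contexts then have probabilities $z_i$, $s_tb_c$ and $\pi u_j$, as prescribed.

A live unit not yet assigned satisfies some loose context. Indeed, in test $t$, either $A=0$ or all the $B_c$ of the block vanish. In the test $\mathrm{rule}$, either $A=0$ or $\mathrm{rule}_{\sigma,i}$ holds. Assign the unit to such a context. By (b), each loose context has so far received conditional probability less than $\eta$, so it still needs an amount in $(0,2\eta)$.

Assign the remaining probes to the default context of their test. For an idle unit, choose uniformly a loose context $w$ of its test, if there is one. If the assertions of $w$ hold, accept $w$ with a probability $a_w$. In all other cases use the default context.

Given the test and an idle unit, the left assertions of $w$ hold with probability at least $2^{-d}$. Its right assertions hold with probability at least $\varepsilon/8$, by (a) and (c). So $a_w=1$ would add at least

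$$\frac14\cdot\frac1K\cdot2^{-d}\cdot\frac\varepsilon8=2\eta$$

to the conditional probability of $w$. We can therefore choose each $a_w$ to give exactly $p(w)$. The single default context of each test receives the remainder, which is its prescribed probability.

**Step 2: $O_0\cap O_1$ is nonempty if there is a strict solution $(z,\lambda)$.**

For $c$ in block $t$, choose $b_c^1$ strictly between $\lambda_tz(I_c^0)$ and $z(I_c^1)$, and put $b_c^0=b_c^1/\lambda_t$. Then $b^\sigma$ satisfies (3) strictly for each $\sigma$. Choose $z_0>\sum_c(b_c^0+b_c^1)$. Scale $z$, $b^0$ and $b^1$ by a common factor so that $z_0+\dots+z_n<\eta$.

Take $s>0$ so small that $s_t^1=s$ and $s_t^0=s\lambda_t$ are all below $1/2$. Set

$$p(\mathrm{cal}_i)=z_i,\qquad p(\mathrm{hit}_c)=s_t^1b_c^1=s_t^0b_c^0,\qquad p(w)=3\eta/2\ \text{ for loose }w.$$

Set $\pi=1/4$, $u_0=u_1=\varepsilon/4$ and $\rho=u_*=1-\varepsilon/2$, and let the other tests share the mass $\varepsilon/2$ equally. In each test the non-default contexts have total conditional probability below $1/2+2\eta K<1$. Give the rest to the default context. This law lies in $O_0\cap O_1$.

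**Step 3: conclusion.**

The set $O_0$ is nonempty for every block system. To see this, choose any positive $z$ and any positive $b^0$ satisfying (3) strictly for $\sigma=0$, and continue as in Step 2 with $s_t^0=1/4$. By Step 1 and Lem. 4.1(ii), $S$ is realizable.

If there is a strict solution, the distributions with support $S$ whose $W$-marginal lies in $O_0\cap O_1$ form a nonempty open set. Each is induced by a model of either mode. By (2) and (a), the effect in mode 0 is $\rho u_1\le1-\rho u_*<\varepsilon$. In mode 1 it is at least $\rho u_*>1-\varepsilon$. □

### A.4. Proof of Lemma 6.1

For ∃ℝ-hardness, start from (F1) and write each real unknown as a difference of two positive inputs. Evaluate the polynomials by a straight-line program, keeping each intermediate value as a difference $g^+-g^-$ of two gates. The constant $1$ is $2-1$. Negation swaps the two gates, and addition acts on each separately. Multiplication uses

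$$(g^+-g^-)(h^+-h^-)=(g^+h^++g^-h^-)-(g^+h^-+g^-h^+).$$

Positivity of a polynomial becomes a comparison $g^-<g^+$.

For NP-hardness, take a 3CNF formula on $n$ variables. Use inputs $\xi_1,\dots,\xi_n$, put $\xi_{n+1}=0$, and abbreviate $\zeta_j=\xi_{j+1}/8$. Give the two literals of the $j$th variable the values $\xi_j$ and $1-\xi_j$. Require that the three literal values in each clause sum to more than $3/4$, and that

$$\zeta_j<\xi_j<1-\zeta_j\quad(1\le j\le n),\qquad\quad \sum_{j=1}^n64^{-j}(\xi_j-\zeta_j)-\frac{\xi_1^2}{64}<64^{-n-1}. \tag{5}$$

Clear denominators, move negative terms across, and add $1$ to both sides of each inequality. Integer multiples can be formed by repeated doubling. This gives a positive program of polynomial size whose only product is $\xi_1^2$.

Define

$$D_j=(\xi_j-\zeta_j)(1-\zeta_j-\xi_j)=\xi_j-\zeta_j-\xi_j^2+\xi_{j+1}^2/64 .$$

The squares telescope, so the last inequality in (5) says that $\sum_j64^{-j}D_j<64^{-n-1}$.

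Suppose that the inputs satisfy the program. Both factors of each $D_j$ are positive, so $D_j<1/64$ and one factor is below $1/8$. Since $\zeta_j<1/8$, either $\xi_j<1/4$ or $\xi_j>3/4$. Round the inputs to truth values. A false literal has value below $1/4$, so every clause contains a true literal.

Conversely, take a satisfying assignment and $0<\delta<64^{-n-1}$. For $j=n,\dots,1$, set $\xi_j=1-\zeta_j-\delta$ if the $j$th variable is true, and $\xi_j=\zeta_j+\delta$ otherwise. Both factors of $D_j$ are positive and $D_j<\delta$, so (5) holds. All literal values are positive, and those of true literals exceed $3/4$. □

### A.5. Proof of Lemma 6.2

*Lower and upper estimates.* Introduce positive unknowns $o$ and $e$, representing the unit and a slack. For each gate $g$, introduce positive unknowns $\underline g$ and $\overline g$. Impose the following constraints.

- For an input: $\underline g\le\overline g$.
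- For the constant: $\underline g\le o\le\overline g$.
- For $g=a+b$: $\ \underline g\le\underline a+\underline b$ and $\overline a+\overline b\le\overline g$.
- For $g=ab$, with two new multipliers: $\ \lambda o\le\underline b$, $\ \lambda\underline a\ge\underline g$, $\ \lambda'o\ge\overline b$ and $\lambda'\overline a\le\overline g$.
- For a comparison $g<h$: $\ \overline g+e\le\underline h$.

Given a solution, run the program with each input $g$ set to $\underline g/o$. By induction, the value $v_g$ of every gate satisfies

$$\underline g\le o\,v_g\le\overline g. \tag{6}$$

Since $e>0$, every comparison holds strictly.

Conversely, take satisfying inputs and number the gates $1,2,\dots$ in order. For $\theta>1$, set $o=1$ and give the $j$th gate the estimates $\underline g=v_g\theta^{-4^j}$ and $\overline g=v_g\theta^{4^j}$. At a product gate, take $\lambda=\underline b/\theta$ and $\lambda'=\overline b\,\theta$. All gate constraints are strict, because $4^j>2\cdot4^{j-1}+1$. The comparison constraints are strict when $\theta$ is close to $1$ and $e$ is small.

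*Separating occurrences.* Replace each occurrence of an unknown $z$, other than a multiplier, by a new copy. Join $z$ and its copies in one chain

$$z^{(1)}\le\dots\le z^{(j)}\le z\le z^{(j+1)}\le\cdots .$$

Copies used on the larger side of a constraint go below $z$, and copies used on the smaller side go above it. Every solution of the new system restricts to a solution of the old one. Every strict solution of the old system extends to a strict solution, by placing the copies close enough to $z$.

*Forming blocks.* The two constraints of each multiplier form a block. The chain constraints form one more block, and the remaining linear constraints form another. In each of the last two blocks, multiply every smaller side by a new multiplier $\lambda$, and add the constraint $\lambda q\ge q$ for a new unknown $q$.

The added constraint forces $\lambda\ge1$, so the original constraints still follow. A strict solution remains strict with $\lambda$ slightly above $1$. Within each block, an unknown occurs at most once on the side with the multiplier and at most once on the other side. We have obtained a block system with $2k+2$ blocks. □

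### A.6. Proof of Theorem 6.1

Apply Lem. 6.2 and then the construction of Sec. 5.1. The number of treatment levels is

$$\lceil\log_2(2k+4)\rceil+4=\lceil\log_2(k+2)\rceil+5.$$

Lem. 5.1 gives (i), and Lem. 5.2 gives realizability and (ii). □

### A.7. Proof of Theorem 6.2

Let $N=|S|$. We first bound the exogenous domains by the Carathéodory argument of Rosset et al. (2018).

Take a model with support $S$ and one exogenous variable $U$. Conditional on $U=u$, list the probabilities of the $N$ rows of $S$, together with the effect. The first $N$ entries almost surely sum to one, so this vector lies in an affine space of dimension $N$. Its mean is therefore a convex combination of at most $N+1$ of its values. Replacing the law of $U$ by this combination preserves both $P$ and $P_x(y)$. Repeating the step, we may assume that every exogenous variable takes at most $N+1$ values.

In each part we now describe a test for $S$ being *not* identifying.

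(i) For fixed $\mathcal G$, the mechanisms have tables of polynomial size. Describe two models by real variables for their exogenous probabilities, and by real variables constrained to $\{0,1\}$ for their tables. The observational probabilities and the effects are polynomials with polynomially many terms. An existential sentence of polynomial size states that the two distributions coincide, have support $S$, and come with different effects.

(ii) Each c-component $\mathbf C$ has at most two nodes. We may therefore merge its exogenous variables into one, with at most $N+1$ values, all of positive probability. Take two disagreeing models of this form and fix their mechanisms. Their supports remain $S$ under any positive exogenous laws.

By (F4), their distributions coincide exactly when their c-factors agree at every $\mathbf v\in S$. For each $\mathbf C$, this is a rational linear system in the two laws of its exogenous variable. The normalized positive solutions form a nonempty, relatively open polytope $\Pi_{\mathbf C}$. It contains a rational point of polynomial bit length, and small rational perturbations of that point span it affinely.

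The difference of the two effects is affine in each factor of $\prod_{\mathbf C}\Pi_{\mathbf C}$ separately. It is not identically zero, so it is nonzero at some tuple of these spanning points. This gives two rational models of polynomial size, which can be checked in polynomial time.

(iii) A Napkin model is described by independent response functions $\varphi:\mathfrak X_R\to\mathfrak X_X$ and $\psi:\mathfrak X_X\to\mathfrak X_Y$, with laws $\mu$ and $\nu$, and by kernels $P(w\mid\varphi,\psi)$ and $P(r\mid w)$. There are boundedly many functions $\psi$. We may assume that $\varphi$ takes at most $(N+1)^2$ values. Guess these values for each of the two models.

Introduce nonnegative unknowns $\mu(\varphi)$ and $\gamma(\varphi,\psi,w)$, the latter standing for $\mu(\varphi)P(w\mid\varphi,\psi)$. They must satisfy $\sum_\varphi\mu(\varphi)=1$ and $\sum_w\gamma(\varphi,\psi,w)=\mu(\varphi)$. Then $P(w,r,x',y')=P(r\mid w)\,Q(w,r,x',y')$, where

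$$Q(w,r,x',y')=\sum_{\varphi(r)=x',\ \psi(x')=y'}\nu(\psi)\,\gamma(\varphi,\psi,w).$$

The kernels of $R$ can be chosen so that the two models induce one distribution with support $S$ exactly when the following hold.

- For each pair $(w,r)$ occurring in $S$, the two functions $Q(w,r,\cdot,\cdot)$ agree, vanish off $S$, and are at least some common $\theta>0$ on $S$.
- For each $w$ not occurring in $S$, both functions $Q(w,\cdot,\cdot,\cdot)$ vanish.

Let $\omega$ consist of $\theta$ and the two laws of $\psi$. It has boundedly many coordinates, and it determines both effects. After adding slack variables, the remaining conditions form a system $C(\omega)\mathbf a=\mathbf c(\omega)$, $\mathbf a\ge0$, of polynomial size and with entries affine in $\omega$.

If this system is feasible, it has a basic feasible solution. Guess the rows and columns of a nonsingular square submatrix that determines such a solution. By Cramer's rule, nonsingularity and feasibility become sign conditions on polynomials in $\omega$. These polynomials have polynomial degree and boundedly many variables, so interpolation computes them in polynomial time. Add the requirements that $\theta>0$, that both laws of $\psi$ are probability vectors, and that the effects differ. By (F2), the existence of such an $\omega$ can be decided in polynomial time. □

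### A.8. Proof of Theorem 6.3

Membership follows from Thm. 6.2(iii) and (i), respectively. For hardness, combine Lem. 6.1 with Thm. 6.1. One product gate gives seven treatment levels, and unused levels can be added. In general $|S|\ge k$, so the number of levels is $O(\log|S|)$.

All the constructed supports are realizable. For each of them, identification either holds everywhere or fails on a set of positive measure. □

### A.9. Proof of Proposition 7.1

Given $a_1,\dots,a_n\in\{0,1\}$, consider the system with the single block

$$\lambda z_{j-1,b}\le z_{j,\,b\oplus a_j}\quad(1\le j\le n,\ b\in\{0,1\}),\qquad\lambda(z_{n,0}+e)\le z_{0,0},\qquad\lambda q\ge q .$$

It meets the disjointness requirement, and every solution has $\lambda\ge1$.

If $\sum_ja_j$ is even, a solution would satisfy $z_{0,0}\le z_{n,0}<z_{0,0}$, so there is none. If the sum is odd, the constraints arrange the $z_{j,b}$ along one path from $z_{0,1}$ to $z_{n,1}$. Increasing values along this path, a small $e$, and $\lambda$ slightly above $1$ give a strict solution. By Lems. 5.1 and 5.2, the associated support is realizable, and it is identifying exactly when the sum is even. It has six treatment levels, to which we add an unused seventh.

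The domains depend only on $n$. The input bits affect only the assertions $\Gamma_{1,i}$, and the presence of any given row in the support depends on at most one $a_j$. An atom of a positivity condition is a Boolean combination of boundedly many disjunctions of these presence bits. Each quantifier is a conjunction or disjunction of polynomial size. A fixed sentence is therefore evaluated by polynomial-size, constant-depth circuits in $a_1,\dots,a_n$.

A sufficient sentence is false on all odd instances. If it were true on all even instances, these circuits would decide parity, contrary to (F3). □

### A.10. Proof of Proposition 7.2

Take the program with one input $\xi$, the comparison $1+1<\xi$, and $n$ successive squarings that end in a gate $g=\xi^{2^n}$. It is satisfiable, so the support from Thm. 6.1 is not identifying. This support has polynomial size and $O(\log n)$ treatment levels.

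Suppose that the effect is not identified at a distribution with this support. By Lem. 5.1, the numbers $p(\mathrm{cal}_i)$ are part of a solution of the block system. By (6), this solution has $\overline g>2^{2^n}o$. Since $\overline g$ is a probability, $o<2^{-2^n}$. Every row of $S$ in the calibration context of the unknown $o$ has positive probability at most $o$. □
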